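\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{deff*}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why Does Eventual Local Minimality of\\
Nesterov Trajectories Force $p=4$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morteza and Wright proved that, for $f(x)=\frac1p\Norm{x}^p$ with $p\ge2$, a
Nesterov trajectory starting away from the origin is eventually locally
minimizing exactly when $p=4$. We give a short, self-contained proof that
excludes all other exponents at once. A single variation in the direction of
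the velocity shows that eventual local minimality makes the mechanical energy
decay like $O(t^{-2-2\sqrt3})$. The Pohozaev identity permits such fast decay
only for $p=4$. The converse follows from the explicit solution and Hardy's
inequality.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Nesterov's accelerated method \citep{nesterov} for minimizing a function
$f:\R^n\to\R$ has a continuous-time model, due to \citet{su},
\begin{equation}\label{eq:ode}
\ddot X(t)+\frac3t\dot X(t)+\nabla f(X(t))=0,
\qquad X(0)=x_0,\qquad \dot X(0)=0.
\end{equation}
Its solution $X\in C^1([0,\infty);\R^n)\cap C^2((0,\infty);\R^n)$ is called the
\emph{regular Nesterov trajectory}. As \citet{wibisono} observed, the ODE is the
Euler--Lagrange equation of the action
\[
\mathcal L_{a,b}(\gamma)
=\int_a^b t^3\Bigl(\frac12\Norm{\dot\gamma(t)}^2-f(\gamma(t))\Bigr)\,dt .
\]
\citet{zhang} showed that the trajectory is often a saddle point of this action.
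To study its behavior at late times, \citet{mw} introduced the following notion.

\begin{deff*}
The trajectory $X$ is \emph{eventually locally minimizing} if there is $T_0>0$
such that, whenever $T_0<a<b<\infty$, we have
$\mathcal L_{a,b}(\gamma)\ge\mathcal L_{a,b}(X)$ for all curves $\gamma$ that
agree with $X$ at $a$ and $b$ and are sufficiently close to $X$ in $H^1(a,b)$.
\end{deff*}

The competitors $\gamma$ may be taken in $C^2$ or in $H^1$; our proof covers both
conventions. The main theorem of \citet[Theorem~5.1]{mw} states that, for
$f(x)=\frac1p\Norm{x}^p$ with $p\ge2$ and $x_0\ne0$, this property holds exactly
when $p=4$. Their proof rewrites the second variation in terms of a
Schr\"odinger operator and then excludes $p\neq4$ by three separate arguments:
explicit test functions for $p=2$, an oscillation theorem for $2<p<4$, and
convergence of a rescaled trajectory to an equilibrium for $p>4$. This suggests
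a question:

\begin{quote}
\emph{Do all the exponents $p\ne4$ fail for one and the same reason?}
\end{quote}

They do. Eventual local minimality forces the mechanical energy to reach its
limit faster than $t^{-5}$, for any $C^2$ objective that is bounded below
(Proposition~\ref{prop:decay}). For a power objective, the Pohozaev identity is
compatible with this rate only if $p=4$ (Theorem~\ref{thm:main}). The argument
uses only calculus and dominated convergence. It needs no spectral theory, no
information about the zeros of $X$, and no phase-plane analysis.

The ingredients come from the stability theory of semilinear elliptic equations.
Varying along the velocity is the method of \citet{cc}, and the closest earlier
result is a decay theorem of \citet{villegas}. Our simplification is a choice of
cutoff whose tail contributes exactly a negative multiple of the energy that
remains to be dissipated. One test of the second variation then gives a
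pointwise rate, without the dichotomy and the dyadic summations in Villegas's
proof.

Section~\ref{sec:flow} derives two classical identities for the flow, and
Section~\ref{sec:var} computes the variations of the action.
Section~\ref{sec:decay} proves the energy estimate, and Section~\ref{sec:power}
deduces the characterization. Section~\ref{sec:pde} compares the argument with
the elliptic literature. Appendix~\ref{sec:app} recalls why \eqref{eq:ode} has a
unique solution.

\section{Two Identities for the Nesterov Flow}\label{sec:flow}

In this section, we record the energy identity and the Pohozaev identity.
Throughout the paper, $f\in C^2(\R^n)$ is bounded below and $X$ is a regular
Nesterov trajectory. The ODE shows that $X$ is $C^3$ on $(0,\infty)$ and that
$(t^3\dot X)'=-t^3\nabla f(X)$. The mechanical energy
\[
E(t):=\frac12\Norm{\dot X(t)}^2+f(X(t))
\]
satisfies $E'=-\frac3t\Norm{\dot X}^2$. Hence it decreases to a finite limit
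$E_\infty$, and
\begin{equation}\label{eq:diss}
E(R)-E_\infty=3\int_R^\infty\frac{\Norm{\dot X(t)}^2}{t}\,dt,
\qquad R>0.
\end{equation}
The second identity is the radial case of the identity of \citet{pohozaev},
which \citet{mw} also use for $2<p<4$.

\begin{lem}[Pohozaev identity]\label{lem:poh}
If $f(x)=\frac1p\Norm{x}^p$ with $p\ge2$, then
\begin{equation}\label{eq:poh}
t^4E(t)+t^3\ip{X(t)}{\dot X(t)}=(4-p)\int_0^t s^3f(X(s))\,ds .
\end{equation}
Moreover, $E_\infty=0$.
\end{lem}

\begin{proof}
Since $\ip{x}{\nabla f(x)}=pf(x)$, we have
\[
(t^4E)'=t^3\bigl(4f(X)-\Norm{\dot X}^2\bigr),
\qquad
\ip{X}{t^3\dot X}'=t^3\bigl(\Norm{\dot X}^2-pf(X)\bigr).
\]
Adding and integrating from $0$ gives \eqref{eq:poh}. Now divide \eqref{eq:poh} by
$t^4$ and let $t\to\infty$. The bound $E\le E(0)$ keeps $X$ and $\dot X$ bounded,
so the left side tends to $E_\infty$. Since $4-p\le2$ and $0\le f(X)\le E$, the
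right side is at most $2t^{-4}\int_0^t s^3E(s)\,ds$, which tends to $E_\infty/2$.
Thus $0\le E_\infty\le E_\infty/2$.
\end{proof}

\section{Variations of the Nesterov Action}\label{sec:var}

We next differentiate the action. Let $0<a<b<\infty$ and
$h\in H_0^1((a,b);\R^n)$, and put $g(\theta):=\mathcal L_{a,b}(X+\theta h)$.
Since $h$ is bounded, we may differentiate under the integral sign. Using the
ODE, we get
\begin{equation}\label{eq:g}
g'(0)=\int_a^b\ip{t^3\dot X}{h}'\,dt=0,
\qquad
g''(\theta)=\int_a^b t^3\Bigl(\Norm{\dot h}^2
-\ip{\nabla^2f(X+\theta h)h}{h}\Bigr)\,dt .
\end{equation}
Write $Q[h]:=g''(0)$. If $X$ is a local minimizer on $[a,b]$, then $Q[h]\ge0$ for
smooth $h$ vanishing at the endpoints, and hence, by density, for all
$h\in H_0^1$.

The next lemma, which in the scalar case is due to \citet{cc}, shows that the
Hessian drops out of $Q[h]$ when $h$ is parallel to the velocity.

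\begin{lem}[Variations along the velocity]\label{lem:vel}
If $\eta:[a,b]\to\R$ is Lipschitz and $\eta(a)=\eta(b)=0$, then
\[
Q[\eta\dot X]
=\int_a^b\bigl(t^2\dot\eta^2-3\eta^2\bigr)\,t\Norm{\dot X}^2\,dt .
\]
\end{lem}

\begin{proof}
Let $V:=\dot X$. Differentiating \eqref{eq:ode} gives
$(t^3\dot V)'=3tV-t^3\nabla^2f(X)V$. Therefore, for $h=\eta V$,
\begin{align*}
\ip{t^3\dot V}{\eta^2V}'
&=3t\eta^2\Norm{V}^2-t^3\ip{\nabla^2f(X)h}{h}
+t^3\bigl(\eta^2\Norm{\dot V}^2+2\eta\dot\eta\ip{V}{\dot V}\bigr)\\
&=t^3\bigl(\Norm{\dot h}^2-\ip{\nabla^2f(X)h}{h}\bigr)
-\bigl(t^2\dot\eta^2-3\eta^2\bigr)\,t\Norm{V}^2
\end{align*}
almost everywhere. The left side integrates to zero over $[a,b]$.
\end{proof}

\section{Energy Decay and Eventual Local Minimality}\label{sec:decay}

We now choose $\eta$. The integrand in Lemma~\ref{lem:vel} vanishes when
$\eta=t^{\sqrt3}$, so the cutoff can grow at this rate at no cost. When
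$\eta=1/t$, the integrand is $-2\Norm{\dot X}^2/t$, a negative multiple of the
dissipation in \eqref{eq:diss}. Joining these two pieces gives the key estimate.

\begin{prop}\label{prop:decay}
Let $f\in C^2(\R^n)$ be bounded below. If $X$ is eventually locally minimizing,
then
\[
E(t)-E_\infty=O\bigl(t^{-2-2\sqrt3}\bigr)\qquad\text{as }t\to\infty .
\]
\end{prop}

\begin{proof}
Fix $a>T_0$. For $a+1<R<b$, define the Lipschitz function
\[
\eta(t):=
\begin{cases}
\min\{t-a,1\}\,t^{\sqrt3}, & a\le t\le R,\\[2pt]
c_b\,(1/t-1/b), & R\le t\le b,
\end{cases}
\qquad c_b:=\frac{R^{\sqrt3}}{1/R-1/b}.
\]
In Lemma~\ref{lem:vel}, the interval $[a,a+1]$ contributes a constant $C$
independent of $R$ and $b$, and the interval $[a+1,R]$ contributes zero. Hence
\[
0\le Q[\eta\dot X]
=C+c_b^2\int_R^b\Bigl[1-3\Bigl(1-\frac tb\Bigr)^2\Bigr]
\frac{\Norm{\dot X}^2}{t}\,dt .
\]
Let $b\to\infty$ with $R$ fixed. Then $c_b\to R^{1+\sqrt3}$, while the bracket
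stays in $[-2,1]$ and tends to $-2$ pointwise. By \eqref{eq:diss} and dominated
convergence,
\[
0\le C-\frac23R^{2+2\sqrt3}\bigl(E(R)-E_\infty\bigr).\qedhere
\]
\end{proof}

\section{The Characterization for Power Objectives}\label{sec:power}

We can now prove the theorem of \citet{mw}.

\begin{thm}\label{thm:main}
Let $p\ge2$, $f(x)=\frac1p\Norm{x}^p$, and $x_0\in\R^n\setminus\{0\}$. The regular
Nesterov trajectory starting at $x_0$ is eventually locally minimizing if and
only if $p=4$.
\end{thm}

\begin{proof}
\textbf{Necessity.}
Suppose that $X$ is eventually locally minimizing. Since $E_\infty=0$ and
$2+2\sqrt3>5$, Proposition~\ref{prop:decay} gives $E(t)=O(t^{-5})$. Thus
$X(t)\to0$, and
\[
\Norm{\dot X(t)}\le\sqrt{2E(t)}=O(t^{-5/2}),
\qquad
\Norm{X(t)}\le\int_t^\infty\Norm{\dot X(s)}\,ds=O(t^{-3/2}).
\]
The left side of \eqref{eq:poh} is therefore $O(1/t)$. The integral on its right
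side is nondecreasing in $t$, and it is positive because $x_0\ne0$. Hence $p=4$.

\medskip\noindent\textbf{Sufficiency.}
Let $p=4$. The function $w(t)=(1+ct^2)^{-1}$ satisfies
$\ddot w+\frac3t\dot w=-8cw^3$, so the regular trajectory is
\[
X(t)=\frac{x_0}{1+\Norm{x_0}^2t^2/8}.
\]
Choose $T_0>0$ such that $t\Norm{X(t)}\le\frac14$ for $t\ge T_0$, and let
$T_0<a<b<\infty$. Take any nonzero $h\in H_0^1((a,b);\R^n)$ with
$\Norm{h}_{H^1}\le(4b\sqrt{b-a})^{-1}$. By Cauchy--Schwarz,
$t\Norm{h(t)}\le\frac14$ on $[a,b]$. Since $\nabla^2f(x)\preceq3\Norm{x}^2I$, it
follows that
\[
t^2\nabla^2f(X+\theta h)\preceq\tfrac34I,\qquad 0\le\theta\le1 .
\]
Expanding the square and integrating the cross term by parts gives Hardy's
inequality,
\[
0\le\int_a^b t\Norm{t\dot h+h}^2\,dt
=\int_a^b t^3\Norm{\dot h}^2\,dt-\int_a^b t\Norm{h}^2\,dt .
\]
Inserting these two bounds in \eqref{eq:g}, we obtain
$g''(\theta)\ge\frac14\int_a^b t\Norm{h}^2\,dt>0$ on $[0,1]$. As $g'(0)=0$, this
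yields $g(1)>g(0)$, that is, $\mathcal L_{a,b}(X+h)>\mathcal L_{a,b}(X)$. So $X$ is
a strict local minimizer on $[a,b]$.
\end{proof}

\begin{rmk}[Intuition]
For $p\ne4$, the right side of \eqref{eq:poh} stays away from zero at large times,
so the energy cannot be $o(t^{-4})$. Eventual local minimality demands
$O(t^{-2-2\sqrt3})$. For $p=4$ the obstruction disappears, and the energy of the
explicit solution is of order $t^{-6}$.
\end{rmk}

\begin{rmk}[Homogeneous objectives]
The proof of necessity does not use that $X$ moves on a line. Let
$f\in C^2(\R^n)$ be positive away from the origin and positively homogeneous of
degree $p\ge2$, and let $x_0\ne0$. Then $X$ is eventually locally minimizing if and
only if $p=4$ and $tX(t)\to0$. Indeed, the proofs of Lemma~\ref{lem:poh} and of
necessity apply unchanged, since $\ip{x}{\nabla f(x)}=pf(x)$ and
$f(x)\ge m\Norm{x}^p$ for some $m>0$. For sufficiency, use
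$\nabla^2f(x)\preceq M\Norm{x}^2I$, and replace the bound $\frac14$ on $t\Norm{X}$
and $t\Norm{h}$ by any $\delta>0$ with $4M\delta^2\le\frac34$.
\end{rmk}

\section{Relation to Semilinear Elliptic PDEs}\label{sec:pde}

In this section, we explain which ideas are borrowed from elliptic theory. The
proofs above do not depend on the results quoted here. For a power objective,
write $X(t)=r(t)x_0/\Norm{x_0}$. As \citet{mw} point out, $u(\xi)=r(\Norm{\xi})$
solves the Lane--Emden equation
\[
-\Delta u=|u|^{p-2}u\qquad\text{in }\R^4 .
\]
If $X$ is eventually locally minimizing, then applying $Q\ge0$ on each ray shows
that $u$ is stable outside a ball.

For $p>2$, the necessity of $p=4$ can therefore also be read off from the
classification of \citet[Theorem~5]{farina}. The general plan of deriving decay
from stability and then applying the Pohozaev identity appears in that work, as
does the use of Hardy's inequality at the critical exponent. Farina's method,
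which also covers nonradial solutions, tests with powers of $u$ and treats
subcritical and supercritical exponents separately.

\citet{cc}, following Simons's work on minimal cones, instead test with $\eta u_r$,
where $u_r$ is the radial derivative. They use decreasing powers as cutoffs to
study radial solutions that are stable in the whole space. A version of their
inequality for systems appears in \citet[Lemma~2.2]{fazly}.

\citet[Theorem~1.2]{villegas} treats bounded radial solutions of scalar equations
that are stable outside a ball. In dimension four he obtains
$|u(\xi)-u_\infty|=O(\Norm{\xi}^{-\sqrt3})$, where $u_\infty$ is the limit at
infinity, and square integrability of $\nabla u$. This could replace
Proposition~\ref{prop:decay} in the proof of Theorem~\ref{thm:main}. His proof
divides the solutions into two classes. Solutions in the first class are shown
to be unbounded, using eventual monotonicity, a cutoff built from
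$\int u_r^{-2}$, H\"older's inequality and a dyadic summation. Solutions in the
second class are shown to decay, using another cutoff and further dyadic
summations. The growing piece $t^{\sqrt3}$ of our cutoff, and hence the decay
exponent, comes from his Lemma~2.6. Our contribution is to continue it by a
multiple of $1/t$ and to evaluate the resulting tail by \eqref{eq:diss}. This
replaces both halves of his argument and controls the energy pointwise.

\section*{AI Statement}
This paper, including its proofs, was written by Claude (Anthropic).

\appendix

\section{Existence and Uniqueness of the Regular Trajectory}\label{sec:app}

The statement of Theorem~\ref{thm:main} presupposes that \eqref{eq:ode} has exactly
one solution. Here is the standard argument, for $f\in C^2(\R^n)$ bounded below.
Integrating $(t^3\dot X)'=-t^3\nabla f(X)$ twice shows that \eqref{eq:ode} is
equivalent to the following equation for a continuous curve:
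\[
X(t)=x_0-\frac12\int_0^t s\Bigl(1-\frac{s^2}{t^2}\Bigr)\nabla f(X(s))\,ds .
\]
Since $\nabla f$ is locally Lipschitz, for all small $T>0$ the right side defines a
contraction of the closed unit ball about the constant curve $x_0$ in
$C([0,T];\R^n)$. This gives existence and uniqueness near $t=0$. For $t>0$ the ODE
is nonsingular. The inequality $E\le E(0)$ bounds $\dot X$, and hence bounds $X$ on
finite intervals, so the solution extends uniquely to $[0,\infty)$.

\end{document}
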